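# Shrinkage with Two Parameters of Interest in a Recursive System

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether shrinkage requires three parameters of interest. We study the two-equation recursive (mediation) model, in which the two path coefficients are of interest and the direct effect is a nuisance parameter. Suppose that the errors are normal with known variances, and that risk is conditional on the ancillary statistic $m$, the standardized residual sum of squares of the first equation. We show that under quadratic loss least squares is admissible for each linear combination of the two coefficients, but inadmissible for the pair, at every sample size $n\ge2$. One dominating estimator is a James-Stein rule with a complex denominator.

In the same setting we determine which affine sub-models can serve as shrinkage targets, and we find the best possible gain. Among estimators which are nowhere worse than least squares, the largest risk reduction, integrated over any fixed disc of standardized coefficients about the origin, is asymptotic to $32\pi/\log m$.

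Under standardized squared error loss, we also give dominating estimators for normal errors with unknown variances when $n\ge5$, and for non-normal errors with known standard errors and moment bounds.

## 1 Introduction

Let $\hat\psi$ be an asymptotically normal estimator of $s$ parameters of interest, and let $\tilde\psi$ be an estimator which imposes $r$ restrictions on the full model. Hansen (2008, Section 7) proposes the shrinkage estimator

$$\hat\psi-\left(\frac{\min[r,s]-2}{Q_n}\right)_1(\hat\psi-\tilde\psi),\tag{1}$$

where $Q_n$ is a quadratic form in $\hat\psi-\tilde\psi$ and $(\cdot)_1$ truncates to $[0,1]$. When $s=2$ there is no shrinkage. As far as first-order asymptotic risk is concerned, nothing better is possible. The limiting problem is a normal location problem, and in that problem the usual estimator of two coordinates is admissible regardless of the nuisance parameters.

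The limit freezes the covariance matrix, which in the model itself typically varies with the parameters. This paper asks whether that variation can produce a Stein effect with only two parameters of interest. We show that it does in the simplest recursive system, where $x$ affects $y_1$ with coefficient $a$, and $y_1$ and $x$ affect $y_2$ with coefficients $b$ and $c$.

Suppose the errors are normal with known variances. Let $A$ and $B$ be the least squares estimates of $a$ and $b$ divided by their standard errors. Then $A+iB$ is dominated by

$$\left(1-\frac{2}{4+A^2+B^2+iU}\right)(A+iB),\tag{2}$$

where $U$ is $4\hat c+2\hat a\hat b$ divided by the product of the two standard errors. The nuisance estimate enters only through the imaginary part of the denominator, so the estimator rotates as well as shrinks.

We develop this result in four directions. The first three concern conditional risk in the normal model with known variances. First, every linear combination of $\hat a$ and $\hat b$ is admissible, so two is the critical dimension. Second, we classify the affine sub-models on which a uniform gain can be obtained without a loss elsewhere. The sub-model $a=c=0$ qualifies, while $a=b=0$ does not. Third, we find the largest integrated local gain, including its constant. It tends to zero, in agreement with the first-order theory, but only at a logarithmic rate. Fourth, we give separate extensions of the dominance result to unknown variances and to non-normal errors.

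Several strands of earlier work are relevant. Stein (1956) and James and Stein (1961) established the threshold of three for normal means, and Hansen (2008, 2016) carried the dominance theory to general estimators. Clevenson and Zidek (1975) and Berger (1980) found Stein effects for two Poisson or gamma parameters. Spiess (2017) shrinks the coefficients on control variables, and Ginestet, Emsley and Landau (2017) combine least squares and instrumental variables estimators in mediation analysis.

The closest results are of two kinds. Portnoy (1975) and Berger (1976b) showed that nuisance coordinates can make the best invariant estimator of one or two coordinates of a location vector inadmissible. This cannot happen in a normal location family with known covariance and quadratic loss. Brown (1990) showed that a least squares intercept can be inadmissible when risk is averaged over a random design, although it is admissible given the design. Our model is not a location family, and the effect persists after conditioning on the ancillary part of the random regressor $y_1$. To our knowledge, the inadmissibility of $(\hat a,\hat b)$, the classification of targets, and the sharp constant are new.

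We borrow several methods. Brown (1971, 1979) connected admissibility with differential inequalities. The reciprocal modulus of the denominator in (2) is a regularized form of Folland's (1973) fundamental solution on the Heisenberg group, and is the extremal function of Jerison and Lee (1988). Our mixtures follow George (1986), and our bounds on the gain use the method of Blyth (1951) and Brown and Hwang (1982).

Section 2 presents the model and the estimator. Section 3 gives the exact risk. Section 4 treats sub-models, and Section 5 the size of the gain. Section 6 considers unknown variances and non-normal errors. Proofs are in the Appendix.

## 2 Model and Shrinkage Estimator

The observations are $n$-vectors satisfying

$$y_1=xa+e_1,\qquad y_2=y_1b+xc+e_2.\tag{3}$$

**Assumption 1**

1. *$x\ne0$ is nonrandom, $n\ge2$, and $(a,b,c)$ ranges over $\mathbb R^3$.*
2. *$e_1\sim \mathrm N(0,\sigma_1^2I_n)$ and $e_2\sim \mathrm N(0,\sigma_2^2I_n)$ are independent, with $\sigma_1,\sigma_2>0$.*
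3. *$\sigma_1$ and $\sigma_2$ are known.*

Let $\hat a,\hat b,\hat c$ be the least squares estimators and $\hat e_1,\hat e_2$ the residual vectors. Set $S=\hat e_1'\hat e_1$. The estimated total effect of $x$ on $y_2$ is $\hat t=x'y_2/x'x=\hat c+\hat a\hat b$. By least squares algebra,

$$\hat a=a+\frac{x'e_1}{x'x},\qquad \hat b=b+\frac{\hat e_1'e_2}{S},\qquad \hat t=c+b\hat a+\frac{x'e_2}{x'x}.\tag{4}$$

The standard errors of $\hat a$ and $\hat b$ are $\omega_1=\sigma_1/\sqrt{x'x}$ and $\omega_2=\sigma_2/\sqrt S$. Define

$$(A,B,T)=\left(\frac{\hat a}{\omega_1},\frac{\hat b}{\omega_2},\frac{\hat t}{\omega_1\omega_2}\right),\qquad \theta=(\alpha,\beta,\gamma)=\left(\frac a{\omega_1},\frac b{\omega_2},\frac c{\omega_1\omega_2}\right),\tag{5}$$

and $m=S/\sigma_1^2\sim\chi^2_{n-1}$. Then (4) becomes

$$A=\alpha+Z_1,\qquad B=\beta+Z_2,\qquad T=\gamma+\beta A+\sqrt m\,Z_3.\tag{6}$$

The $Z_j$ are independent standard normals. They are also independent of $(\hat e_1,\hat e_2)$, whose distribution does not involve $(a,b,c)$. Thus $m$ is ancillary, and $(A,B,T)$ is sufficient given $m$.

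Until Section 6, all expectations are conditional on $m$. By the Rao-Blackwell theorem it is enough to consider estimators which, for given $m$, are functions of $(A,B,T)$.

The parameter of interest is $\psi=(\alpha,\beta)'$, and its least squares estimator is $z=(A,B)'$. For a weight matrix $W\ge0$, the risk of an estimator $\bar\psi$ is

$$R(\bar\psi,W)=\mathrm E\,(\bar\psi-\psi)'W(\bar\psi-\psi).$$

Our default is $W=I_2$, the inverse covariance matrix of $z$. The *gain* of $\bar\psi$ is

$$\Delta(\theta)=R(z,I_2)-R(\bar\psi,I_2)=2-R(\bar\psi,I_2).$$

We call an estimator *safe* if $\Delta(\theta)\ge0$ for all $\theta$.

We identify $\mathbb R^2$ with $\mathbb C$, so that $z=A+iB$. For $d>0$ put

$$P=d+|z|^2,\qquad U=4T-2AB,\qquad D=P+iU.$$

Our shrinkage estimator is

$$\psi^*=\left(1-\frac{\kappa}{D}\right)z.\tag{7}$$

Estimates of $a$ and $b$ are recovered by multiplying its real and imaginary parts by $\omega_1$ and $\omega_2$.

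If both equations contain the same additional fixed regressors, projecting them out gives (3) with a smaller $n$. Our dominating estimators therefore apply in that case too. The admissibility and optimality statements are made for (3) itself.

## 3 Exact Risk

**Theorem 1** *Under Assumption 1, the gain of (7) is*

$$\Delta(\theta)=\kappa\,\mathrm E\left[\frac{(4-\kappa)|z|^2+4d}{|D|^2}-8\operatorname{Re}\left(\frac1{D^2}+\frac{4z^2}{D^3}\right)\right].\tag{8}$$

*If $0<\kappa\le4$ and*

$$\kappa d+8\sqrt{2(4-\kappa)d}\ \ge\ 40,\tag{9}$$

*then $\Delta(\theta)>0$ for every $\theta$ and every $m>0$.*

Condition (9) holds for $\kappa=2$ and $d=4$, which is the estimator (2). By Stein (1956), no function of $(A,B)$ alone can dominate $z$. The improvement must therefore use $\hat c$, even though $\hat c$ is uncorrelated with both $\hat a$ and $\hat b$ when $a=0$.

To see where the improvement comes from, note that the covariances of $(A,B,T)$ with $A$ and with $B$ are $(1,0,\beta)$ and $(0,1,0)$. Stein's lemma accordingly leads to the operators

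$$X=\partial_A+B\,\partial_T,\qquad Y=\partial_B.$$

They do not commute, since $YX-XY=\partial_T$. Hence no reparameterization of the nuisance parameter is orthogonal to both $a$ and $b$. This is an instance of the obstruction noted by Cox and Reid (1987) for vector parameters of interest.

Under the scaling $(A,B,T)\mapsto(\rho A,\rho B,\rho^2T)$, both operators behave as first derivatives, while volume is multiplied by $\rho^4$. In this sense the problem has dimension four. The constant $\kappa=2$ and the range $0<\kappa\le4$ are the James-Stein values for that dimension.

The next result covers all quadratic losses.

**Theorem 2** *Under Assumption 1, fix $m>0$ and a nonzero $W\ge0$. Then $z$ is inadmissible for $R(\cdot,W)$ if and only if $W$ has rank two. In that case it is dominated by*

$$z-\lambda_{\min}(W)\,W^{-1}(z-\psi^*),$$

*where $\psi^*$ is (2).*

The adjustment by $W^{-1}$ is a device of Berger (1976a). Since $W$ may depend on $m$, the theorem covers any fixed positive definite quadratic loss in the original units of $(a,b)$. For $n\ge4$ the unconditional risk of least squares under such a loss is finite, so the dominance holds unconditionally as well.

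## 4 Shrinkage Towards Sub-Models

The estimator (7) is centered at $\theta=0$. For another center $\theta_0=(\alpha_0,\beta_0,\gamma_0)$, define $z_0$ and $D_0$ as we defined $z$ and $D$, but from

$$(A_0,B_0,T_0)=(A-\alpha_0,\ B-\beta_0,\ T-\gamma_0-\beta_0A).\tag{10}$$

Let $\nu$ be a measure on centers such that $0<\int|D_0|^{-1}d\nu<\infty$ for all $(A,B,T)$. Define

$$\langle f\rangle=\frac{\int f\,|D_0|^{-1}d\nu}{\int|D_0|^{-1}d\nu},\qquad \psi^*_\nu=z-4\left\langle \frac{z_0}{D_0}\right\rangle.\tag{11}$$

**Theorem 3** *Under Assumption 1, if $d>62$ then the gain of (11) satisfies*

$$\Delta(\theta)\ge16(d-62)\,\mathrm E\left\langle|D_0|^{-2}\right\rangle>0$$

*for every $\theta$ and every $m>0$.*

The purpose of shrinking towards a sub-model is to gain throughout that sub-model. We therefore call a set $\Theta_0$ an *attainable target* if some safe estimator has $\inf_{\theta\in\Theta_0}\Delta(\theta)>0$.

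**Theorem 4** *Under Assumption 1, fix $m>0$. A nonempty affine subspace of the parameter space is an attainable target if and only if it is a point, or a line along which exactly one of $a$ and $b$ varies.*

Thus one linear restriction is never enough, and three always are. With two restrictions, the answer depends on which are imposed. We can shrink towards $a=c=0$, under which $x$ affects nothing, and towards $b=c=0$, under which nothing affects $y_2$. We cannot obtain a uniform gain on $a=b=0$.

## 5 Asymptotic Risk Reduction from Shrinkage

Since $m/n\to_p1$, large samples correspond to large $m$. The usual local parameter for $c$ is $h=c\sqrt{x'x}/\sigma_2$, so that $\gamma=h\sqrt m$. We hold $\psi$ and $h$ fixed as $m\to\infty$.

To measure the best possible local gain, define

$$G_m(M)=\sup\int_{|\psi|\le M}\Delta(\psi,0)\,d\psi,$$

where the supremum is over all safe estimators. Let $\phi$ denote the standard normal density.

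**Theorem 5** *Under Assumption 1, the following hold as $m\to\infty$.*

1. *For the estimator (2),*
$$\sqrt m\,\Delta(\psi,h\sqrt m)\to\pi\phi(h)\,\mathrm E(1+4/P).$$
2. *For the estimator (11), with $d>62$ and $\nu$ Lebesgue measure on $\{(0,0,\gamma_0):|\gamma_0|\le\sqrt m\log m\}$,*
$$\liminf\ (\log m)\,\Delta(\psi,h\sqrt m)\ge32(d-62)\,\mathrm E P^{-2}.$$
3. *For every $M>0$,*
$$(\log m)\,G_m(M)\to32\pi.\tag{12}$$

The simple estimator gains at the rate $m^{-1/2}$. Spreading the center over an interval of nuisance values raises the rate to $1/\log m$. Equation (12) shows that no safe estimator has an integrated gain of larger order. In particular, the best integrated gain vanishes more slowly than every power of the sample size.

The limit in (12) does not depend on $M$. To leading order there is a fixed total of $32\pi/\log m$, which can be placed in as small a disc as we wish. The lower bound in part 2 integrates over the plane to $32\pi(1-62/d)$, so the explicit estimator collects nearly all of this total when $d$ is large and the disc is wide enough.

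## 6 Robustness

In this section expectations are unconditional. We first drop the assumption of known variances. Set

$$\hat\sigma_1^2=\frac{S}{n+2},\qquad \hat\sigma_2^2=\frac{\hat e_2'\hat e_2}{n},\qquad \hat\omega_1=\frac{\hat\sigma_1}{\sqrt{x'x}},\qquad \hat\omega_2=\frac{\hat\sigma_2}{\sqrt S}.$$

Compute (7) with $\hat\omega_j$ in place of $\omega_j$. Multiply its real and imaginary parts by $\hat\omega_1$ and $\hat\omega_2$ to obtain $a^*$ and $b^*$.

**Theorem 6** *Under Assumptions 1.1 and 1.2, suppose that $n\ge5$, $0<\kappa<2$ and $d>20n/[(2-\kappa)(n-4)]$. Then for all $(a,b,c,\sigma_1,\sigma_2)$,*

$$\mathrm E\left[\frac{(a^*-a)^2}{\omega_1^2}+\frac{(b^*-b)^2}{\omega_2^2}\right]<\mathrm E\left[\frac{(\hat a-a)^2}{\omega_1^2}+\frac{(\hat b-b)^2}{\omega_2^2}\right]=2.$$

We next drop normality. Now let $\omega_1$ and $\omega_2$ in (5) be the unconditional standard deviations of $\hat a$ and $\hat b$. Write $Z_1=A-\alpha$, $Z_2=B-\beta$ and $V=T-\gamma-\beta A$. By (4), these depend only on the errors.

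**Assumption 2**

1. *$\mathrm Ee_1=0$, $\mathrm E(e_2\mid e_1)=0$, and $S>0$ almost surely.*
2. *$\omega_1$ and $\omega_2$ are positive, finite and known.*
3. *$\mathrm E\left(|Z_1|^3+|Z_2|^3+|V|^{3/2}\right)\le K$.*

**Theorem 7** *There is a constant $d_0$, depending only on $K$, such that under Assumptions 1.1 and 2 the estimator*

$$\psi^{**}=\left(1-\frac1{2D}-\frac1{2|D|}\right)z$$

*satisfies $\mathrm E|\psi^{**}-\psi|^2<\mathrm E|z-\psi|^2$ for all $d\ge d_0$ and all $(a,b,c)$.*

This is a finite-sample result. Since $V$ is typically of order $\sqrt n$, the bound $K$ will grow with $n$.

## 7 Appendix

We write an estimator as $z-g$, with $g=(g_1,g_2)'=g_1+ig_2$, and set $Z=(Z_1,Z_2)'$. Then

$$\Delta=\mathrm E(2g'Z-|g|^2).$$

A safe estimator has $\mathrm E|g|^2\le8$ for all $\theta$, by the triangle inequality. The letter $C$ denotes an absolute constant. Constants $C_m$ and $c_m>0$ depend only on $m$.

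Direct differentiation gives

$$Xz=1,\quad Yz=i,\quad \partial_Tz=0,\qquad XD=2z,\quad YD=-2iz,\quad \partial_TD=4i.\tag{13}$$

The same identities hold for $(z_0,D_0)$, since $XT_0=B_0$ and $YT_0=0$. In particular $(X-iY)D=0$. For $f=z/D$ it follows that

$$(X-iY)f=\frac2D,\quad Yf=\frac iD+\frac{2iz^2}{D^2},\quad \partial_Tf=-\frac{4iz}{D^2},\quad Y\partial_Tf=\frac4{D^2}+\frac{16z^2}{D^3}.\tag{14}$$

The density of $(A,B,T)$ is $p_\theta=m^{-1/2}\phi(Z_1)\phi(Z_2)\phi(Z_3)$, where (6) expresses the $Z_j$ in terms of the data and $\theta$. It satisfies

$$Z_1p_\theta=\partial_\alpha p_\theta,\qquad Z_2p_\theta=(\partial_\beta-A\partial_\gamma)p_\theta,\qquad Z_3p_\theta=\sqrt m\,\partial_\gamma p_\theta.\tag{15}$$

Finally, for $0<M<N$ and $u\in\mathbb R^2$, let

$$\tau_{M,N}(u)=\min\left\{1,\frac{(\log (N/|u|))_+}{\log(N/M)}\right\},\qquad\text{so that}\qquad\int|\nabla\tau_{M,N}|^2=\frac{2\pi}{\log(N/M)}.$$

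**Lemma 1** *If $g$ is smooth and $g$, $Xg$, $Yg$, $\partial_Tg$ and $Y\partial_Tg$ are bounded, then $\Delta=\mathrm E\,\Lambda(g)$, where*

$$\Lambda(g)=2(Xg_1+Yg_2)-2Y\partial_Tg_1-|g|^2.$$

*Moreover, $Xg_1+Yg_2=\operatorname{Re}\,(X-iY)g$.*

**Proof:** By (6), differentiation with respect to $Z_2$ is $Y$, and differentiation with respect to $Z_1$ is $\partial_A+\beta\partial_T=X-Z_2\partial_T$. Stein's (1981) lemma gives $\mathrm E Z_2g_2=\mathrm E Yg_2$. Applied twice, it gives

$$\mathrm E Z_1g_1=\mathrm E(Xg_1-Z_2\partial_Tg_1)=\mathrm E(Xg_1-Y\partial_Tg_1).$$

The last statement follows by expanding $(X-iY)(g_1+ig_2)$. ■

**Lemma 2** *Let $\chi(u)=\cos(\pi u/2)1(|u|\le1)$. For a safe estimator, $0<M<N$ and $N\ge1$,*

$$\int\!\!\int_{|\psi|\le M}\Delta(\psi,N^2u)\,\chi(u)^2\,d\psi\,du\le\frac{8\pi}{\log(N/M)}+\frac{C}{\log^2(N/M)}.$$

**Proof:** Let $v(\theta)$ be Lipschitz with compact support, and put $w=(\partial_\alpha v,\ \partial_\beta v-A\partial_\gamma v)'$. Use (15) and integrate by parts in $\theta$. Fubini's theorem applies because $\mathrm E|g|^2\le8$. We obtain

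$$\int v^2\Delta\,d\theta=\int \mathrm E\left(-4v\,g'w-v^2|g|^2\right)d\theta\le4\int \mathrm E|w|^2d\theta,$$

where

$$\mathrm E|w|^2=(\partial_\alpha v)^2+(\partial_\beta v)^2-2\alpha\,\partial_\beta v\,\partial_\gamma v+(1+\alpha^2)(\partial_\gamma v)^2.$$

Take $v=N^{-1}\tau_{M,N}(\psi)\chi(\gamma/N^2)$. Since $\int\chi^2=1$, the first two terms together integrate to $2\pi/\log(N/M)$. The third integrates to zero in $\gamma$. The integral of the fourth is at most

$$CN^{-4}(1+N^2)\int\tau_{M,N}^2\le \frac C{\log^2(N/M)},$$

because $\int_{|\psi|\le N}\log^2(N/|\psi|)\,d\psi=\pi N^2/2$. The result follows since $\Delta\ge0$ and $\tau_{M,N}=1$ on $|\psi|\le M$. ■

**Lemma 3** *For a safe estimator,*

$$|\Delta(\psi,\gamma_1)-\Delta(\psi,\gamma_2)|\le4|\gamma_1-\gamma_2|/\sqrt m.$$

*In addition, $\Delta$ is Lipschitz with constant $C_m$ on the cylinder $\{\theta:|\psi|\le1\}$.*

**Proof:** Since $|u|\phi(u)\le\phi(u-1)+\phi(u+1)$, equation (15) gives

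$$|\partial_\gamma p_{\psi,\gamma}|\le m^{-1/2}\left(p_{\psi,\gamma+\sqrt m}+p_{\psi,\gamma-\sqrt m}\right).$$

The loss does not involve $\gamma$, and the risk is at most 2 at both shifted points. This proves the first claim.

For the second, fix $\theta$ in the cylinder and let $\rho=1+|Z_1|+|Z_2|+|Z_3|$. Let $\bar p$ be the average of $p_{\theta+\xi}$, where $\xi$ has three independent standard Cauchy coordinates. Then $\int|g|^2\bar p\le8$. For given data, consider the set of $\xi$ with

$$|\xi_1-Z_1|\le1,\qquad|\xi_2-Z_2|\le1,\qquad|\xi_3+\xi_2A-\sqrt mZ_3|\le1.$$

This set has volume 8, and on it $p_{\theta+\xi}\ge c_m$. Since $|A|\le\rho$, the density of $\xi$ on it is at least $c_m\rho^{-8}$. Hence $\bar p\ge c_m\rho^{-8}$, and so $\rho^3p_\theta\le C_m\bar p$.

The gradient in $\theta$ of $(2g'Z-|g|^2)p_\theta$ is bounded by $C_m(1+|g|^2)\rho^3p_\theta$. We have just shown that the integral of this bound is at most $C_m$, uniformly on the cylinder. ■

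**Proof of Theorem 1:** Lemma 1 and (14), with $g=\kappa f$, give (8). Since $|z|^2/|D|\le1-d/P$, the expression in brackets in (8) is at least

$$\frac{1}{|D|^2}\left[(4-\kappa)P+\frac{32d}{P}+\kappa d-40\right].$$

The first two terms sum to at least $8\sqrt{2(4-\kappa)d}$, with equality for at most one value of $P$. Under (9) the expression is therefore positive almost surely. ■

**Proof of Theorem 2:** Suppose that $W>0$. Put $\lambda=\lambda_{\min}(W)$ and $g=z-\psi^*$. The stated estimator reduces the risk by

$$\mathrm E\left(2\lambda g'Z-\lambda^2g'W^{-1}g\right)\ge\lambda\,\mathrm E\left(2g'Z-|g|^2\right)>0.$$

Now suppose that $W$ has rank one. After rescaling, $W=\ell\ell'$ with $|\ell|=1$. Let $\ell'z-g$, with $g$ scalar, be an estimator of $\ell'\psi$ whose risk is everywhere at most 1. Then $\mathrm Eg^2\le2\mathrm E(g\,\ell'Z)$, and so $\mathrm Eg^2\le4$.

Restrict the parameter to the surface

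$$\theta(u)=\left(\ell_1u_1,\ \ell_2u_1,\ u_2-\tfrac12\ell_1\ell_2u_1^2\right),\qquad u\in\mathbb R^2.$$

On this surface (15) gives $\ell'Z\,p=\partial_{u_1}p-\ell_2Z_1\partial_{u_2}p$, and $Z_1=A-\ell_1u_1$ does not involve $u_2$. Let $v=\tau_{1,N}(u)$ and $J=\int v^2\,\mathrm Eg^2\,du$. Integration by parts and the Cauchy-Schwarz inequality yield

$$J\le-4\int v\,\mathrm E\left[g\,(\partial_{u_1}v-\ell_2Z_1\partial_{u_2}v)\right]du\le4J^{1/2}\left(\int|\nabla v|^2\right)^{1/2}.$$

Thus $J\le32\pi/\log N$. Letting $N\to\infty$ shows that $\mathrm Eg^2=0$ for almost every $u$ in the unit disc. The densities are positive, so $g=0$ almost everywhere. ■

**Proof of Theorem 3:** Put $q=|D_0|^{-1}$, $\lambda=\log q$ and $f=z_0/D_0$. Since $|z_0|^2\le1/q$, equations (13) and (14) imply

$$|f|\le q^{1/2},\quad|Yf|\le3q,\quad|\partial_Tf|\le4q^{3/2},\quad|Y\partial_Tf|\le20q^2,$$

$$|Y\lambda|\le2q^{1/2},\quad|\partial_T\lambda|\le4q,\quad|Y\partial_T\lambda|\le8q^{3/2}.$$

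All derivatives of $f$ and $\lambda$ formed from $X$, $Y$ and $\partial_T$ are likewise bounded uniformly in $\theta_0$, because $q\le1/d$. We may therefore differentiate under the integral, and Lemma 1 applies to $g=4\langle f\rangle$.

Write $\operatorname{cov}(f_1,f_2)=\langle f_1f_2\rangle-\langle f_1\rangle\langle f_2\rangle$. For any first-order derivative $\partial$,

$$\partial\langle f\rangle=\langle\partial f\rangle+\operatorname{cov}(f,\partial\lambda).\tag{16}$$

By (13), $(X-iY)\lambda=-2\bar f$. Hence

$$\operatorname{Re}(X-iY)\langle f\rangle=2\left\langle\operatorname{Re}D_0^{-1}-|f|^2\right\rangle+2|\langle f\rangle|^2=2d\langle q^2\rangle+2|\langle f\rangle|^2.$$

It follows that $2(Xg_1+Yg_2)-|g|^2=16d\langle q^2\rangle$.

Applying (16) twice,

$$\begin{aligned}Y\partial_T\langle f\rangle={}&\langle Y\partial_Tf\rangle+\operatorname{cov}(\partial_Tf,Y\lambda)+\operatorname{cov}(Yf,\partial_T\lambda)\\&+\operatorname{cov}(f,Y\partial_T\lambda)+\operatorname{cum}(f,Y\lambda,\partial_T\lambda),\end{aligned}$$

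where $\operatorname{cum}$ is the third joint cumulant. When expanded in moments, a covariance has coefficients whose absolute values sum to 2. For the cumulant they sum to 6. Since $\langle q^j\rangle\le\langle q^2\rangle^{j/2}$ for $0\le j\le2$,

$$|Y\partial_T\langle f\rangle|\le(20+16+24+16+48)\langle q^2\rangle=124\langle q^2\rangle.$$

We conclude that

$$\Lambda(g)\ge(16d-8\cdot124)\langle q^2\rangle=16(d-62)\langle q^2\rangle.\tag{17}$$

Taking expectations completes the proof. ■

**Proof of Theorem 4:** Points are attainable by Theorem 3.

Consider a line with direction $(v_1,v_2,v_3)$, where exactly one of $v_1,v_2$ is nonzero. Let $\nu$ be Lebesgue measure on the line. It is permitted in (11), since $|D_0|\ge d+|z_0|^2$. If $\theta$ lies on the line and $\theta_0=\theta-u(v_1,v_2,v_3)$, then

$$A_0=uv_1+Z_1,\qquad B_0=uv_2+Z_2,\qquad T_0=u(v_3+v_2\alpha+v_2Z_1)+\sqrt mZ_3.$$

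Because $v_1v_2=0$, the product $v_2\alpha$ is constant along the line. The gain of (11) is therefore constant along the line, and it is positive for $d>62$.

Every remaining affine subspace contains a line with either $v_1=v_2=0$ or $v_1v_2\ne0$. Indeed, a plane with no line of the first kind projects onto the whole $(\alpha,\beta)$ plane. Suppose that a safe estimator has $\Delta\ge\varepsilon>0$ on such a line.

The change of variables (10) preserves the model (6) and the errors $Z_j$. It replaces $\theta$ by

$$\left(\alpha-\alpha_0,\ \beta-\beta_0,\ \gamma-\gamma_0+\alpha_0(\beta-\beta_0)\right).$$

Taking $\theta_0$ on the line, we obtain a safe estimator with $\Delta\ge\varepsilon$ on the line through the origin with direction $(v_1,v_2,v_3+\alpha_0v_2)$. If $v_1=v_2=0$, this is the $\gamma$ axis. If $v_1v_2\ne0$, we may take $|\alpha_0|$ as large as we wish, and the direction approaches that axis.

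Choose $0<M\le1$ with $2MC_m\le\varepsilon/2$, where $C_m$ is the constant of Lemma 3. For any $N>1$, we can arrange that the transformed line meets $\{|\psi|\le M\}$ at every height $|\gamma|\le N^2$. By Lemma 3, $\Delta\ge\varepsilon/2$ on $\{|\psi|\le M,\ |\gamma|\le N^2\}$. The left side in Lemma 2 is then at least $\pi M^2\varepsilon/2$, which is impossible for large $N$. ■

**Proof of Theorem 5:** *Part 1.* Given $z$, the variable $U$ is normal with mean $4h\sqrt m+4\beta A-2AB$ and standard deviation $4\sqrt m$. Its density multiplied by $\sqrt m$ is uniformly bounded and converges pointwise to $\phi(h)/4$. Also,

$$\int|D|^{-2}dU=\pi/P,\qquad \int D^{-2}dU=\int D^{-3}dU=0.$$

With $\kappa=2$ and $d=4$, the integrand in (8) is bounded in absolute value by $CP/|D|^2$. The claim follows by dominated convergence.

*Part 2.* Let $L=\sqrt m\log m$ and $g_\nu=z-\psi^*_\nu$. Here $q=|P+i(U-4\gamma_0)|^{-1}$. Uniformly for $z$ in a compact set and $|T|\le L/2$,

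$$\int q\,d\nu=\frac14\left[\operatorname{arsinh}\frac{4L-U}{P}+\operatorname{arsinh}\frac{4L+U}{P}\right]\sim\frac{\log m}4,$$

$$\int q^2d\nu\le\frac{\pi}{4P},\qquad\int q^3d\nu\to\frac1{2P^2}.$$

Put $F_0(z)=32(d-62)/P^2$. By (17), uniformly on the same sets,

$$(\log m)\Lambda(g_\nu)\ge F_0(z)-o(1),\qquad g_\nu=O(1/\log m).\tag{18}$$

Since $\Lambda(g_\nu)\ge0$ everywhere and $\Pr(|T|\le L/2)\to1$, the claim follows.

*Part 3, upper bound.* Apply Lemma 2 with $N^2=\sqrt m/\log^2m$. By Lemma 3, $|\Delta(\psi,0)-\Delta(\psi,N^2u)|\le4/\log^2m$ for $|u|\le1$. Since $\log(N/M)\sim\frac14\log m$, we obtain

$$G_m(M)\le\frac{32\pi+o(1)}{\log m}.$$

*Part 3, lower bound.* We modify $g_\nu$ so as to move its gain into the disc. Fix $0<I<32\pi$ and $0<\varepsilon<1$. Choose $d$ so that $\int F_0=32\pi(1-62/d)>I$. Then choose $F_1\in C_c^\infty(\mathbb R^2)$ with $0\le F_1<F_0$ and $\int F_1=I$.

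We first construct $F\in C_c^\infty(\mathbb R^2)$ such that

$$\int F=I,\qquad \mathrm EF(\psi+Z)\ge0\ \text{ for all }\psi,\qquad\int_{|\psi|\le M}\mathrm EF(\psi+Z)\,d\psi\ge(1-\varepsilon)I.\tag{19}$$

Let $\phi_2$ be the density of $Z$. By completeness of the Hermite functions, there is a real polynomial $Q$ such that $Q^2\phi_2$ is a probability density with mass at least $1-\varepsilon$ in $|\psi|\le M/2$. Write $Q^2\phi_2=\mathcal D\phi_2$, where $\mathcal D$ is a differential operator with constant coefficients. Let $\rho$ be a smooth probability density supported in $|\psi|\le M/2$, and set $F=I\,\mathcal D\rho$. Then $F*\phi_2=I\,\rho*(Q^2\phi_2)$, which gives (19).

Since $F-F_1$ has compact support and integral zero, it equals $2\operatorname{div}\xi$ for some $\xi\in C_c^\infty(\mathbb R^2,\mathbb R^2)$. Let $[-J,J]^2$ contain the supports of $F$, $F_1$ and $\xi$. Let $\eta$ be smooth and supported in $[-\frac14,\frac14]$, with $0\le\eta\le1$ and $\eta(0)=1$. Define

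$$g=g_\nu+\frac{\eta(T/L)\,\xi(z)}{\log m},\qquad\mathcal E=\{|A|\le J+1,\ |B|\le J+1,\ |T|\le L/2\}.$$

Outside $\mathcal E$ we have $\Lambda(g)=\Lambda(g_\nu)\ge0$. On $\mathcal E$, derivatives of $\eta(T/L)$ are $O(1/L)$, and the change in $|g|^2$ is $O(1/\log^2m)$ by (18). Thus, uniformly on $\mathcal E$,

$$(\log m)\Lambda(g)\ge F_0+\eta(T/L)(F-F_1)-o(1).$$

Let $2\delta>0$ be the minimum of $F_0-F_1$ on $[-J-1,J+1]^2$. For all large $m$ and all $\theta$, Lemma 1 now gives

$$(\log m)\Delta(\theta)\ge \mathrm E[\eta(T/L)F(z)]+\delta\Pr(\mathcal E).\tag{20}$$

It remains to check that the estimator is safe. The variable $B$ is independent of $(A,T)$, so

$$\left|\mathrm E[\eta(T/L)F(z)]\right|\le\sup|F|\ \frac{\Pr(|B|\le J)}{\Pr(|B|\le J+1)}\Pr(\mathcal E).$$

The ratio tends to zero as $|\beta|\to\infty$. Hence the right side of (20) is nonnegative for $|\beta|>\beta_*$, for some $\beta_*\ge M$ which does not depend on $m$.

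For $|\beta|\le\beta_*$, let $\tilde T=T-\beta A=\gamma+\sqrt mZ_3$, which is independent of $z$. For large $m$,

$$|\eta(T/L)-\eta(\tilde T/L)|\,|F(z)|\le\delta\,1_{\mathcal E},$$

because $|T-\tilde T|\le\beta_*J$ on the support of $F$. Then (19) and (20) give

$$(\log m)\Delta(\theta)\ge \mathrm E\eta(\tilde T/L)\ \mathrm EF(\psi+Z)\ge0.$$

The estimator is therefore safe. At $\gamma=0$ we have $\mathrm E\eta(\tilde T/L)\to1$, so $\liminf(\log m)G_m(M)\ge(1-\varepsilon)I$. Letting $\varepsilon\to0$ and $I\to32\pi$ proves (12). ■

**Proof of Theorem 6:** Let $w_j=\hat\sigma_j^2/\sigma_j^2$. The feasible statistics are

$$(\hat A,\hat B,\hat T)=\left(A/\sqrt{w_1},\ B/\sqrt{w_2},\ T/\sqrt{w_1w_2}\right).$$

We use hats for the quantities and operators built from them. Then $X=w_1^{-1/2}\hat X$, $Y=w_2^{-1/2}\hat Y$ and $\partial_T=(w_1w_2)^{-1/2}\partial_{\hat T}$. In the units of (5), the correction to $z$ is $(\sqrt{w_1}g_1,\sqrt{w_2}g_2)'$, where $g=\kappa\hat z/\hat D$.

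Put $F=\hat P/|\hat D|^2$. By (14), $|\hat Y\partial_{\hat T}g_1|\le20\kappa F/d$, and also $|g|^2\le\kappa^2F$. Applying Lemma 1 conditionally on $(w_1,w_2)$, the reduction in risk is

$$\mathrm E\left[4\kappa F-\frac{2}{w_2}\hat Y\partial_{\hat T}g_1-w_1g_1^2-w_2g_2^2\right]\ge\kappa\,\mathrm E\left[F\left(4-\frac{40}{dw_2}-\kappa w_1-\kappa w_2\right)\right].\tag{21}$$

Now condition on $(\hat a,\hat b,\hat t)$ instead. Then $w_1$ and $w_2$ are independent, with

$$w_1\sim\frac{\chi^2_n}{(n+2)\left(1+\sigma_1^2(\hat b-b)^2/\sigma_2^2\right)},\qquad w_2\sim\frac{\chi^2_{n-2}}n.$$

The first distribution is found by multiplying the $\chi^2_{n-1}$ density of $m$ by the normal density of $\hat b$ given $m$. Conditionally, therefore, $\mathrm Ew_j^2\le \mathrm Ew_j$ and $\mathrm Ew_2^{-1}=n/(n-4)$.

With the estimates held fixed, $\hat P=d+c_1/w_1+c_2w_1/w_2$ and $\hat U^2=c_3/w_2$ for nonnegative constants $c_j$. Let $\rho=\hat P^2/|\hat D|^2$ and $\eta=\hat B^2/\hat P$, both of which lie in $[0,1]$. Then

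$$\left|\frac{\partial\log F}{\partial\log w_1}\right|\le|1-2\rho|\le1,\qquad\frac{\partial\log F}{\partial\log w_2}=(1-\eta)(1-\rho)+\eta\rho\in[0,1].$$

Thus $F/w_j$ is nonincreasing in $w_j$, and $F$ is nondecreasing in $w_2$. Chebyshev's covariance inequality, applied under the size-biased distribution of $w_j$ and then under the distribution of $w_2$, gives

$$\mathrm E(w_jF)\le\frac{\mathrm Ew_j^2}{\mathrm Ew_j}\,\mathrm EF\le \mathrm EF,\qquad \mathrm E(F/w_2)\le\frac n{n-4}\,\mathrm EF.$$

After averaging over the estimates, (21) is at least

$$\kappa\left(4-2\kappa-\frac{40n}{d(n-4)}\right)\mathrm EF,$$

which is positive by the condition on $d$. ■

**Proof of Theorem 7:** By (4) and Assumption 2, $\mathrm EZ=0$ and $\mathrm EZZ'=I_2$. Let $q=1/|D|$ and $g=\frac12(z/D+zq)$. Since $|z|^2\le P\le1/q$, equation (13) gives

$$Xg_1+Yg_2=Pq^2+q\left(1-|z|^2Pq^2\right)\ge q,\qquad|g|^2\le q.\tag{22}$$

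Assign degree 1 to $z$ and $\bar z$, and degree 2 to $D$ and $\bar D$. Then $g$ is a combination of monomials in $z,\bar z,D^{-1/2},\bar D^{-1/2}$ of degree $-1$. By (13), $X$ and $Y$ lower the degree by one, and $\partial_T$ lowers it by two. Hence $Xg$ and $Yg$ are bounded by $Cq$. Also, $\partial_Tg$ and all second derivatives in $X$ and $Y$ are bounded by $Cq^{3/2}$.

Let a superscript $\circ$ denote evaluation at $(\alpha,\beta,\gamma+\alpha\beta)$. Put $N=|D^\circ|^{1/2}\ge\sqrt d$ and $\zeta=|Z_1|+|Z_2|+2|V|^{1/2}$. We reach $(A,B,T)$ from this point by following $X$ for time $Z_1$, then $Y$ for time $Z_2$, then $\partial_T$ for time $V$. By (13), $|D|^{1/2}$ stays within $\zeta$ of $N$ along this path.

Write

$$g=g^\circ+Z_1(Xg)^\circ+Z_2(Yg)^\circ+\mathcal R.$$

If $\zeta\le N/2$, Taylor's theorem along the path gives $|\mathcal R|\le C\zeta^2N^{-3}$. If $\zeta>N/2$, we have $|\mathcal R|\le2d^{-1/2}+C\zeta N^{-2}$. In both cases $|\mathcal R|\le Cd^{-1/2}\zeta^2N^{-2}$. Together with (22), this yields

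$$\mathrm E\,g'Z\ge N^{-2}\left(1-Cd^{-1/2}\,\mathrm E\zeta^3\right).$$

Also $N\le|D|^{1/2}+\zeta$, so $|g|\le|D|^{-1/2}\le N^{-1}(1+\zeta d^{-1/2})$. Therefore

$$\mathrm E\left(2g'Z-|g|^2\right)\ge N^{-2}\left[2-Cd^{-1/2}\,\mathrm E\zeta^3-\mathrm E\left(1+\zeta d^{-1/2}\right)^2\right].$$

Since $\mathrm E\zeta^3\le CK$, the bracket is positive once $d$ exceeds a constant depending only on $K$. ■
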